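# Online learning of quantum states under squared loss: sparse effects are easier than low-rank effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner of quantum states predicts the acceptance probabilities of $T$ adversarially chosen measurements and is compared with the best single state. For general convex Lipschitz losses, Bansal and Liu showed that effects of rank $\kappa$ and effects with $\kappa$ nonzero entries have the same minimax regret, of order $\sqrt{T\ln\kappa}$.

We show how far their bound for sparse effects can be improved under the squared loss. Let $T\approx\kappa^a$ for a fixed $a>0$, and let the dimension be large enough. For $a<2$ we prove a lower bound of order $\sqrt{T\ln\kappa}$. For $a>2$ we prove, non-constructively, an upper bound of order $\sqrt T\ln\ln\kappa$, which is optimal up to the double logarithm. For effects of rank $\kappa$, the lower bound $\sqrt{T\ln\kappa}$ persists for all $a<4$. Sparsity and rank therefore give different minimax rates when $2<a<4$.

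## 1 Introduction

Reconstructing an unknown quantum state requires a number of copies that is exponential in the number of qubits [HHJ+17]. Shadow tomography [Aar18] avoids this cost by asking only for the acceptance probabilities of a given list of measurements. In the online model of [ACH+18], an adversary presents the measurements one at a time, and the learner is judged by its regret against the best fixed state.

**Structured measurements.** The measurements of an experiment are rarely arbitrary. A test for membership in a small code space has low rank. A test that involves only a few basis states is sparse. Bansal and Liu [BL26] proved that in both cases the structural parameter replaces the dimension in the regret bound.

Their matching lower bounds use the absolute loss. For predicting probabilities, the squared ($L_2$) loss is the more usual score, and its curvature might allow smaller regret. We ask:

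> *Under the squared loss, when can the regret bound for sparse effects be improved, and does sparsity then offer more than low rank?*

### 1.1 Our directions and contributions

The formal statements are in Section 2. In this summary, the horizon is a fixed power of $\kappa$ and the dimension is large enough.

*For $\kappa$-sparse effects, the factor $\sqrt{\ln\kappa}$ is necessary for exponents below $2$. For exponents above $2$ it drops to at most $\ln\ln\kappa$.*

The upper bound is the main technical contribution. It uses the fact that a sparse effect has a description of about $\kappa$ numbers, whereas a dense $\kappa\times\kappa$ block needs $\kappa^2$.

*For effects of rank $\kappa$, the factor $\sqrt{\ln\kappa}$ is necessary for all exponents below $4$.*

Hence no argument that treats sparsity only as a bound on the rank or the Frobenius norm can give our upper bound.

## 2 Technical results

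### 2.1 Background: Online learning under the squared loss

Fix a class $\mathcal E$ of effects on $\mathbb C^d$. In round $t$ the learner announces a state $\hat\rho_t$. The adversary then reveals an effect $E_t\in\mathcal E$ and a label $y_t\in[0,1]$. The minimax regret is
$$
R_T(\mathcal E)=\inf_{\text{learner}}\ \sup_{(E_t,y_t)_{t\le T}}\Big[\sum_{t=1}^T(\operatorname{tr}E_t\hat\rho_t-y_t)^2-\min_{\rho}\sum_{t=1}^T(\operatorname{tr}E_t\rho-y_t)^2\Big].
$$
Let $\mathcal R_r$ be the class of effects of rank at most $r$. Let $\mathcal S_\kappa$ be the class of effects with at most $\kappa$ nonzero entries in the standard basis. Note that $\mathcal S_\kappa\subseteq\mathcal R_\kappa$.

**Related works.** Aaronson et al. [ACH+18] obtained regret $O(\sqrt{T\ln d})$ and asked about optimality for the $L_2$ loss. For effects of Frobenius norm at most $B$, Chen and Wang [CW20] obtained $O(B\sqrt T)$. The closest work is [BL26, Theorem 2.1], which gives $O(L\sqrt{T\ln(1+B^2)})$ for convex $L$-Lipschitz losses. In particular,
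$$
R_T(\mathcal S_\kappa)\le R_T(\mathcal R_\kappa)=O\big(\sqrt{T\ln(1+\kappa)}\big).\tag{1}
$$
Exp-concavity gives $O(d^2\ln T)$ [HAK07], which helps only in small dimension. Lower bounds are known for pure states [MAGR25] and for the logarithmic loss [LT26].

For classical regression on $\ell_1$-balls, Gerchinovitz and Yu [GY14] showed that the logarithmic factor disappears once $T$ reaches the square of the dimension. For matrices fixed in advance, Bansal, Jiang and Meka [BJM23] remove a similar logarithm in the matrix Spencer problem. They discard a small subspace and apply the inequality of [BBvH23]. We borrow the idea of discarding a subspace, but our effects are chosen adaptively, and our proof does not use that inequality.

### 2.2 Our results

**Theorem 2.1 (Upper bound for sparse effects).** *For every $\delta>0$ there is a constant $C_\delta$ such that, in every dimension $d$ and for all $T\ge\max\{16,\kappa^{2+\delta}\}$,*
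$$
R_T(\mathcal S_\kappa)\le C_\delta\sqrt T\,\ln\ln T .
$$

The proof is in Section 4.1. The next theorem, proved in Section 4.2, limits any further improvement.

**Theorem 2.2 (Lower bounds).** *There is a universal $c_0>0$ such that the following hold.*

1. *Let $D\le d$ be a power of two with $D^4\ge e^{24}T$. If $r\ge D$ and $\kappa\ge D^2$, then both $R_T(\mathcal R_r)$ and $R_T(\mathcal S_\kappa)$ are at least*
$$c_0\min\Big\{T,\sqrt{T\ln(D^4/T)}\Big\}.$$
2. *If $\kappa\ge4$ and $d\ge\sqrt T+1$, then $R_T(\mathcal S_\kappa)\ge c_0\sqrt T$.*

Take $D$ to be the largest power of two not exceeding $\sqrt\kappa$ for sparse effects, or not exceeding $\kappa$ for low-rank effects. Together with (1), the two theorems give the following.

**Corollary 2.3 (Sparsity separates from rank).** *Fix $a>0$. Let $\kappa\to\infty$, with $T=\lceil\kappa^a\rceil$ and $d\ge\max\{\kappa,\sqrt T+1\}$. Then the minimax regret is as in Table 1, with constants depending only on $a$.*

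| Effects | Exponent | Previous upper bound [BL26] | Minimax regret (this work) |
|---|---|---|---|
| $\kappa$-sparse | $a<2$ | $O(\sqrt{T\ln\kappa})$ | $\Theta(\sqrt{T\ln\kappa})$ |
| $\kappa$-sparse | $a>2$ | $O(\sqrt{T\ln\kappa})$ | $\Omega(\sqrt T)$ and $O(\sqrt T\ln\ln\kappa)$ |
| Rank at most $\kappa$ | $a<4$ | $O(\sqrt{T\ln\kappa})$ | $\Theta(\sqrt{T\ln\kappa})$ |

*Table 1: Regret under the squared loss.*

**Remark 2.4.** A remark in [BL26] infers optimality for the $L_2$ loss from optimality over all Lipschitz losses. Only the upper bound transfers in this way. The second row of Table 1 shows that the lower bound fails, even in arbitrarily large dimension.

**Remark 2.5.** Theorem 2.1 is proved by minimax duality and gives no efficient algorithm. We do not determine whether the factor $\ln\ln T$ is needed, or the rate at $a=2$.

## 3 Preliminaries and notation

### 3.1 States, effects, and norms

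States are positive semidefinite matrices of trace one, and effects satisfy $0\preceq E\preceq\mathbb 1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

The Hermitian matrices form a real Hilbert space $\mathrm{Herm}$ with $\langle X,Y\rangle=\operatorname{tr}XY$. For a linear map on this space, $\|\cdot\|_{F\to F}$ is its operator norm and $\|\cdot\|_{HS}$ is its Hilbert–Schmidt norm. All probability spaces are finite.

For $\omega\succeq0$, let $P_u(\omega)$ project onto the eigenvalues greater than $u$, so that $\int_0^\infty P_u(\omega)\,du=\omega$. For $c\ge1$ and $Z\in\mathrm{Herm}$, define
$$
q_c(\omega,Z)=\int_0^\infty\operatorname{tr}\big(P_{u/c}(\omega)ZP_u(\omega)Z\big)\,du=\sum_{i,k}\min\{\omega_i,c\,\omega_k\}\,|Z_{ik}|^2 .
$$
The sum is taken in an eigenbasis of $\omega$. This form measures how strongly $Z$ connects eigenvalues that are within a factor $c$ of each other.

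### 3.2 Divergence and approximation inequalities

Let $S$ be the von Neumann entropy. Suppose $\rho'$ is a random state and $\rho$ is a conditional expectation of $\rho'$. The expected relative entropy of $\rho'$ with respect to $\rho$ is $\mathbb ES(\rho)-\mathbb ES(\rho')$. The quantum Pinsker inequality therefore gives
$$
\mathbb E\|\rho'-\rho\|_1^2\le2\big(\mathbb ES(\rho)-\mathbb ES(\rho')\big).\tag{2}
$$

The matrix Hoeffding inequality [Tro12, Theorem 1.3] implies the following. For $m$ independent, centered, self-adjoint maps $X_i$ of norm at most $M$ on a $k$-dimensional space,
$$
\Pr\Big[\big\|\tfrac1m\textstyle\sum_iX_i\big\|\ge\epsilon\Big]\le2k\,e^{-m\epsilon^2/(8M^2)}.\tag{3}
$$

The next lemma uses Connes' argument for spectral projections [Con76].

**Lemma 3.1 (Continuity).** *Let $\pi,\omega\succeq0$ have trace at most one, and let $\theta\ge0$. Then*
$$
\big|q_c((\pi-\theta\mathbb 1)_+,Z)-q_c((\omega-\theta\mathbb 1)_+,Z)\big|\le3\sqrt c\,\|Z\|^2\,\|\pi-\omega\|_1^{1/4}.
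$$

*Proof.* Let $(e_i)$ and $(f_k)$ be eigenbases of $\pi$ and $\omega$. By Cauchy–Schwarz,
$$
I:=\int_0^\infty\|P_u(\pi)-P_u(\omega)\|_F^2\,du=\sum_{i,k}|\pi_i-\omega_k|\,|\langle e_i,f_k\rangle|^2\le\|\sqrt\pi-\sqrt\omega\|_F\|\sqrt\pi+\sqrt\omega\|_F .
$$
The Powers–Størmer inequality $\|\sqrt\pi-\sqrt\omega\|_F^2\le\|\pi-\omega\|_1$ [PS70] gives $I\le2\|\pi-\omega\|_1^{1/2}$. Passing to the two positive parts only restricts the integral to $u>\theta$. Now replace the two projectors in $q_c$ one at a time. By Cauchy–Schwarz, each replacement changes the value by at most $\|Z\|^2\sqrt{cI}$. ∎

**Lemma 3.2 (Entropy budget).** *Let $Q$ be a projector known at time $0$, and let $(X_t)$ be a martingale of positive definite operators on its range. Put $Y_t=X_t-X_{t-1}$ and $\pi_t=(X_t+X_{t-1})/2$. For an ordered pair $(i,k)$ of vectors in an eigenbasis of $\pi_t$, let $x\ge y$ be the two eigenvalues. For all $\theta,M>0$,*
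$$
\sum_t\mathbb E\sum_{i,k}|(Y_t)_{ik}|^2\,\frac{\ln(1+\min\{x,\theta\}/y)}{x}\le16\Big[(1+\ln(1+M))\,\mathbb E\operatorname{tr}X_0+\frac\theta M\,\mathbb E\operatorname{tr}Q\Big].
$$

*Proof.* Define
$$\varphi(z)=\int_0^\theta\ln(1+z/u)\,du=z\ln(1+\theta/z)+\theta\ln(1+z/\theta).$$
Since $1+\theta/z\le(1+M)(1+\theta/(Mz))$, we have $0\le\varphi(z)\le z(1+\ln(1+M))+\theta/M$.

The second derivative of $\operatorname{tr}\varphi(X)$ in direction $Y$ is $-\int_0^\theta\operatorname{tr}\big[((X+u)^{-1}Y)^2\big]du$. On the segment from $X_{t-1}$ to $X_t$ we have $X\preceq2\pi_t$, so $(X+u)^{-1}\succeq\frac12(\pi_t+u)^{-1}$. The first-order Taylor term has mean zero. Hence
$$
\mathbb E\big[\operatorname{tr}\varphi(X_{t-1})-\operatorname{tr}\varphi(X_t)\big]\ge\frac18\,\mathbb E\sum_{i,k}|(Y_t)_{ik}|^2\int_0^\theta\frac{du}{(x+u)(y+u)} .
$$
The last integral is at least $\ln(1+\min\{x,\theta\}/y)/(2x)$. Sum over $t$. ∎

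## 4 Minimax regret for sparse effects

### 4.1 Upper bound by short hints

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration with $\mathcal F_0$ trivial, and let $\rho^*$ be a random state. A *hint* is any random variable $h$, and it may depend on the future. Its *length* $|h|$ is the natural logarithm of its number of possible values. Write
$$\rho_t^h=\mathbb E[\rho^*\mid h,\mathcal F_t].$$

**Proposition 4.1 (Master bound).** *Fix $\gamma\in(0,1/2)$. Let $n\ge16$, $d\le n^2$ and $r=n^{1/2-\gamma}$. Let $\mathcal G$ be a set of at most $e^r$ Hermitian $d\times d$ matrices, each with $\|E\|\le1$ and $\|E\|_F^2\le r$. Let $E_t^+,E_t^-\in\mathcal G$ be $\mathcal F_{t-1}$-measurable. Then some hint $h$ with $|h|\le\sqrt n$ satisfies*
$$
\sum_{\pm}\sum_{t=1}^n\mathbb E\big|\langle E_t^\pm,\rho_t^h-\rho_{t-1}^h\rangle\big|\le C_\gamma\sqrt n\,\ln\ln n .
$$

We first deduce the theorem. Because the loss is curved, a hint costs only a constant times its length. The duality and symmetrization follow [AABR09, RS14].

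*Proof of Theorem 2.1.* We may assume that $\delta\le1$ and that $T$ is large in terms of $\delta$.

*Duality.* The learner can round each pair $z=(E,y)$ to a finite net of $\mathcal S_\kappa\times[0,1]$ so that every loss changes by at most $1/T$. This costs at most $2$ in regret. Strategies on the net form a compact convex set, on which the regret is convex and continuous. By the minimax theorem, it suffices to bound the expected regret against each known distribution of $(z_1,\dots,z_T)$.

Let $\hat\rho_t$ minimize the expected loss given $z_{<t}$, and let $\rho^*$ be a best state in hindsight. For $z=(E,y)$, put
$$v=y-\langle E,\hat\rho_t\rangle,\qquad u=\langle E,\rho-\hat\rho_t\rangle .$$
The regret against $\rho$ in round $t$ is $2vu-u^2$. First-order optimality gives $\mathbb E[vu\mid z_{<t}]\le0$ for every fixed $\rho$.

*Symmetrization.* Generate round $t$ in two steps. At step $2t-1$, draw $z_t^+$ and $z_t^-$ independently from the conditional law given $z_{<t}$. At step $2t$, draw a fair sign $\epsilon_t$ and set $z_t=z_t^{\epsilon_t}$. This defines a filtration of length $n=2T$.

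Given $z_1,\dots,z_T$, the unused draw still has its conditional law given $z_{<t}$. So the expected regret is at most $\mathbb E\sum_tG_t(\rho^*)$, where
$$
G_t(\rho)=2\epsilon_t(v_+u_+-v_-u_-)-u_{\epsilon_t}^2
$$
and $u_\pm,v_\pm$ refer to $z_t^\pm=(E_t^\pm,y_t^\pm)$.

*Dimension.* Each effect involves at most $\kappa$ basis vectors. Relabel these in order of first appearance in $E_1^+,E_1^-,E_2^+,\dots$. Replace $\rho^*$ by its principal submatrix on them, pad it with zeros, and put the missing trace on one extra coordinate. Keep the numbers $\langle E_t^\pm,\hat\rho_t\rangle$ unchanged.

This preserves $G_t(\rho^*)$, and the relabelled $E_t^\pm$ are $\mathcal F_{2t-1}$-measurable. The dimension is now $2\kappa T+1\le n^2$, and $|u_\pm|,|v_\pm|\le1$ for every state.

*Cost of a hint.* The function $G_t$ is concave, $\mathcal F_{2t}$-measurable and $4$-Lipschitz in each of $u_\pm$. For any hint $h$, Jensen's inequality gives
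$$
\mathbb EG_t(\rho^*)\le\mathbb EG_t(\rho^h_{2t})\le\mathbb EG_t(\rho^h_{2t-1})+4\sum_\pm\mathbb E\big|\langle E_t^\pm,\rho^h_{2t}-\rho^h_{2t-1}\rangle\big| .
$$
Evaluate $G_t$ at any $\mathcal F_{2t-1}$-measurable state, and put $U=u_+^2+u_-^2$. Its conditional mean is $-U/2$, and $G_t^2\le18U$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb E[e^{G_t/36}\mid\mathcal F_{2t-1}]\le1$.

Each fixed value of $h$ defines a sequence of such states, chosen arbitrarily where that value is impossible. Summing the exponential moments over these values gives $\mathbb E\sum_tG_t(\rho_{2t-1}^h)\le36|h|$.

*Applying the master bound.* Round the real and imaginary parts of the entries of $E_t^\pm/2$ toward zero, to multiples of $n^{-2}$. This moves each matrix by at most $1/n$ in operator norm, and so changes our bound by $O(1)$. The rounded matrices are Hermitian contractions with squared Frobenius norm at most $\kappa$. There are at most $n^{9\kappa}$ possible ones.

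For $\gamma=\delta/7$ and large $T$ we have $9\kappa\ln n\le n^{1/2-\gamma}$. Apply Proposition 4.1, using the zero matrix at odd steps. ∎

The rest of this subsection proves Proposition 4.1. Entropy alone gives $O(\sqrt{n\ln d})$. That bound is attained only if $E_t$ connects comparable eigenvalues of $\rho_t^h$ that are far above their initial size. We show that matrices with short descriptions can do this essentially only through a low-dimensional component. The hint then reveals $\rho^*$ along that component.

Assume that $n$ is large in terms of $\gamma$, and let $\lesssim$ hide constants depending on $\gamma$. Set
$$
N=n^{\gamma/100},\qquad\xi=N^{-16},\qquad\beta=rN^{43},\qquad K=\lceil600/\gamma\rceil,\qquad\ell=\Big\lfloor\frac{\ln N}{2K}\Big\rfloor .
$$
Thus $\ln n\lesssim\ell\le\ln n$. Replacing $\rho^*$ by $(\rho^*+\mathbb 1/d)/2$ halves all increments, so we may assume $\rho^*\succeq\mathbb 1/(2d)$.

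Split $\{1,\dots,n\}$ into $L=\lceil N^{33}\rceil$ consecutive *windows* of length at most $2n/L$. Let $t^-$ be the time just before the window containing $t$. We write $\bar{\mathbb E}$ for expectation combined with a uniform average over $t$.

#### Step 1: A saturated hint

We condition until further conditioning has little effect, as in correlation rounding [RT12]. The quantity $\mathbb ES(\rho_0^h)+\bar{\mathbb E}S(\rho^h_{t^-})$ lies in $[0,2\ln d]$, and neither term increases when $h$ is extended.

Start with a constant hint. While some extension of length at most $\beta$ lowers this quantity by more than $\xi^2$, append it. The process ends with a hint $h_0$ of length at most $2\beta\xi^{-2}\ln d\le rN^{76}$.

Put $\sigma=\rho_0^{h_0}$. By (2), every $h=(h_0,g)$ with $|g|\le\beta$ satisfies
$$
\mathbb E\|\rho_0^h-\sigma\|_1\le\sqrt2\,\xi,\qquad
\bar{\mathbb E}\|\rho^h_{t^-}-\rho^{h_0}_{t^-}\|_1\le\sqrt2\,\xi,\qquad
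\bar{\mathbb E}\big\|\mathbb E[\rho^{h_0}_{t^-}\mid h]-\sigma\big\|_1\le3\xi.\tag{4}
$$
The third inequality follows from the first two, because $\mathbb E[\rho^h_{t^-}\mid h]=\rho_0^h$.

Define $\|Z\|_*^2=\operatorname{tr}\big((\sigma+\mathbb 1/r)Z^2\big)$. Then $\|E\|_*^2\le2$ for all $E\in\mathcal G$.

#### Step 2: Splitting along the spectrum of $\sigma$

For integers $0\le i\le\ln(2d)$, *band* $i$ is the spectral subspace of $\sigma$ for $(e^{-i-1},e^{-i}]$. Let $Q_I$ project onto the bands in a set $I$. We assign a *piece* $\{I,I'\}$, with a *length* $p$, to each pair of band indices.

- If the indices differ by at most one, then $I,I'$ are their singletons and $p=1$.
- Otherwise, $p$ is the largest power of two for which the dyadic intervals $I,I'$ of length $p$ containing the two indices are neither equal nor adjacent. At least $p$ bands then lie between $I$ and $I'$.

The pieces partition the pairs of bands, and $I\cup I'$ lies within $4p$ consecutive bands. There are $O(\ln n)$ pieces, and each band belongs to $O(\ln\ln n)$ of them.

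Fix a piece and one of the two sequences $E_t=E_t^\pm$. Put $Q=Q_{I\cup I'}$ and $\lambda=e^{-\min(I\cup I')}$. Then $\lambda\ge1/(2d)$ and
$$
e^{-4p}\lambda Q\preceq Q\sigma Q\preceq\lambda Q .
$$
Let $\Pi Z=Q_IZQ_{I'}+Q_{I'}ZQ_I$, or $\Pi Z=Q_IZQ_I$ if $I=I'$. Let $\mathcal V$ be the range of $\Pi$. The map $\Pi$ does not increase $\|\cdot\|$, and it is an orthogonal projection for both $\|\cdot\|_F$ and $\|\cdot\|_*$.

Define $w=\bar{\mathbb E}\|\Pi E_t\|_*^2+N^{-1/2}$ and $\mu=\mathbb E\operatorname{tr}Q\sigma$. Summing over pieces,
$$
\sum w\le3,\qquad\sum\mu\lesssim\ln\ln n.\tag{5}
$$
Finally, put $\omega_t=Q\rho^{h_0}_{t^-}Q$, and write $X^\uparrow=(X-\ell\lambda\mathbb 1)_+$ for $X\succeq0$. Thus $\omega_t^\uparrow$ is the part of the state that has grown well above $\sigma$.

#### Step 3: Removing a low-dimensional component

An *$h$-map* is a family of linear maps on $\mathrm{Herm}$, indexed by $t$, that is determined by $h$ and the window of $t$. We often omit the index $t$.

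**Lemma 4.2 (One step).** *Let $h=(h_0,g)$ with $|g|\le\beta/2$, and let $1\le c\le N$. Let $F_t\in\mathcal V$ be the image of $E_t$ under an $h$-map, with $\|F_t\|\le N$ always. Then there are $h'=(h,g')$ with $|g'|\le4rN^{42}$ and an $h'$-map $\Gamma$ with values in $\mathcal V$ such that:*

*(a) $\|\Gamma Z\|\le\sqrt c\,\|Z\|$ for all $Z$;*

*(b) $\Gamma$ is within $1/N$, in $\|\cdot\|_{F\to F}$, of a map of rank at most $rN^3$;*

*(c) $\bar{\mathbb E}\|F-\Gamma F\|_*^2\le\big(1+\frac3{2\ell}\big)\bar{\mathbb E}\|F\|_*^2-\frac12\bar{\mathbb E}\,q_c(\omega^\uparrow,F)+\frac1N$.*

*Proof.* In each window, put $P_u=P_u(\omega^\uparrow)$ and $M_u=P_{u/c}(\omega^\uparrow)$, and define
$$
J(Z)=\frac12\int_0^1(M_uZP_u+P_uZM_u)\,du .
$$
Then $\langle Z,JZ\rangle=q_c(\omega^\uparrow,Z)$.

*Decoupling.* Let $\eta(Z)$ be the average of $F_tZF_t$ over the window. By (3), for every outcome there are $\lceil N^9\rceil$ times in the window, with repetition allowed, whose average $\hat\eta$ satisfies $\|\hat\eta-\eta\|_{F\to F}\le N^{-2}$. Let $g'$ list the matrices $E_t\in\mathcal G$ at such times, for all windows. Then $|g'|\le L\lceil N^9\rceil r\le4rN^{42}$, and $h'$ determines $\hat\eta$.

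Put $\bar J=\mathbb E[J\mid h']$. The window average of $\langle F_t,JF_t\rangle$ is $\int_0^1\langle M_u,\eta(P_u)\rangle\,du$. Since $\int\|M_u\|_F\|P_u\|_F\,du\le\sqrt c$, replacing $\eta$ by $\hat\eta$ changes it by at most $N^{-3/2}$. The same bound holds for $\bar J$, which is an average of maps of this form. After the replacement, the two expressions have the same expectation. Therefore
$$
\bar{\mathbb E}\langle F,\bar JF\rangle\ge\bar{\mathbb E}\,q_c(\omega^\uparrow,F)-2N^{-3/2}.\tag{6}
$$

*A product approximation.* Fix $u$ and a window, and condition on $h'$. The second-moment operator of $P_u\in\mathrm{Herm}$ has trace $\mathbb E[\operatorname{tr}P_u\mid h']$. Project $P_u$ onto the span of its top $\lceil r\rceil$ eigenvectors, or onto all of $\mathrm{Herm}$ if $d^2<r$. Round the result to a $1/n$-net of size at most $(3n^2)^{\lceil r\rceil}$.

Let $g_u$ list the indices of these net points over all windows. We use $g_u$ only in the analysis. Since $|g_u|\le rN^{34}$, (4) applies to $(h',g_u)$. Let $\bar P_u$ and $\bar M_u$ be the conditional expectations of $P_u$ and $M_u$ given $(h',g_u)$. All of these objects can be taken piecewise constant in $u$. Set
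$$
J^\circ(Z)=\frac12\int_0^1\mathbb E\big[\bar M_uZ\bar P_u+\bar P_uZ\bar M_u\mid h'\big]\,du .
$$

Conditional expectation minimizes the mean squared error, so $\bar P_u$ does at least as well as the net point. Hence, for $\|Z\|_F=1$,
$$
\mathbb E\big[\langle Z,P_u-\bar P_u\rangle^2\mid h'\big]^{1/2}\le\nu_u:=\big(\mathbb E[\operatorname{tr}P_u\mid h']/r\big)^{1/2}+1/n .
$$
The matrix $(\bar J-J^\circ)(Z)$ is the Hermitian part of $\int_0^1\mathbb E[M_uZ(P_u-\bar P_u)\mid h']\,du$. As a map of $Z$, the integrand has Hilbert–Schmidt norm
$$\big\|\mathbb E[M_u\otimes(P_u-\bar P_u)\mid h']\big\|_F\le\mathbb E[\operatorname{tr}M_u\mid h']^{1/2}\,\nu_u .$$
To see this inequality, expand $M_u$ in an orthonormal basis of $\mathrm{Herm}$ and apply Cauchy–Schwarz to each coefficient. Integrating over $u$ gives
$$
\|\bar J-J^\circ\|_{HS}\le\sqrt c\,(r^{-1/2}+n^{-1})\le2\sqrt{c/r}.\tag{7}
$$

*The product term is small.* Put $\tau=\mathbb E[\omega\mid h']+\mathbb 1/r$ and $\|Z\|_\tau^2=\operatorname{tr}\tau Z^2$. We have $M_u\preceq\omega/(\ell\lambda+u/c)$. By (4), $\mathbb E[\omega\mid h',g_u]\preceq\lambda\mathbb 1+\Delta_u$ for some $\Delta_u\succeq0$ with $\bar{\mathbb E}\operatorname{tr}\Delta_u\le3\xi$. Thus
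$$\bar M_u\preceq\frac{\mathbb 1}{\ell}+\frac{\Delta_u}{\ell\lambda+u/c}.$$
Use $\int\mathbb E[\bar P_u\mid h']\,du\preceq\tau$ for the first term and $\|F\bar P_uF\|\le N^2$ for the second. This gives
$$
\bar{\mathbb E}\langle F,J^\circ F\rangle\le\frac1\ell\,\bar{\mathbb E}\|F\|_\tau^2+3N^3\xi\ln(1+2d).\tag{8}
$$

*The map $\Gamma$.* Let $\mathcal L(Z)=(\tau Z+Z\tau)/2$, and define
$$
\Phi=\mathcal L^{-1}\bar J,\qquad\Phi^\circ=\mathcal L^{-1}J^\circ,\qquad\Gamma=\tfrac12\Pi(\Phi-\Phi^\circ).
$$
For $0\preceq M,P\preceq\mathbb 1$, Cauchy–Schwarz gives $\pm(MZP+PZM)\preceq\|Z\|(M/\sqrt c+\sqrt cP)$. Hence $\pm\bar JZ$ and $\pm J^\circ Z$ are all at most $\sqrt c\,\|Z\|\tau$. The map $\mathcal L^{-1}(Z)=2\int_0^\infty e^{-v\tau}Ze^{-v\tau}dv$ preserves the semidefinite order and sends $\tau$ to $\mathbb 1$. So $\Phi Z$ and $\Phi^\circ Z$ have norm at most $\sqrt c\,\|Z\|$, which proves (a).

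Since $\|\mathcal L^{-1}\|_{F\to F}\le r$, (7) gives $\|\Gamma\|_{HS}^2\le cr\le Nr$. At most $rN^3$ singular values of $\Gamma$ can then exceed $1/N$, which proves (b).

The maps $\bar J$ and $J^\circ$ are self-adjoint, and their quadratic forms lie between $0$ and $\|Z\|_\tau^2=\langle Z,\mathcal LZ\rangle$. So $\Phi$ and $\Phi^\circ$ are self-adjoint for the $\tau$-inner product, with spectra in $[0,1]$. In particular, $\|\Phi F\|_\tau^2\le\langle F,\bar JF\rangle$ and $\|\Phi^\circ F\|_\tau^2\le\langle F,J^\circ F\rangle$. For $F'=F-\frac12(\Phi-\Phi^\circ)F$, expanding the square gives
$$
\|F'\|_\tau^2\le\|F\|_\tau^2-\tfrac12\langle F,\bar JF\rangle+\tfrac32\langle F,J^\circ F\rangle .
$$
Both $F$ and $F'$ are supported on the range of $Q$ and have norm at most $2N^{3/2}$. By (4), exchanging $\|\cdot\|_\tau^2$ for $\|\cdot\|_*^2$ costs $O(N^3\xi)$ in expectation. Also $F-\Gamma F=\Pi F'$, and $\Pi$ does not increase $\|\cdot\|_*$. Together with (6) and (8), this proves (c). ∎

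We iterate this step in the manner of weak regularity [FK99]. Operator norms grow geometrically, so only $O(\ln n)$ steps are affordable. This suffices, because we need accuracy only of order $1/\ln n$.

**Lemma 4.3 (Decomposition).** *Let the current hint be $(h_0,g)$ with $|g|\le\beta/4$. It has an extension $h$, longer by at most $5rN^{42}\ln n$, for which*
$$\Pi E_t=F_t^{(1)}+\dots+F_t^{(K)}+H_t$$
*with the following properties.*

1. *Each $F_t=F_t^{(k)}$ lies in $\mathcal V$, is determined by $(t,h,E_t)$, and has $\|F_t\|\le N$. Moreover,*
$$\bar{\mathbb E}\|F\|_*^2\lesssim w,\qquad\bar{\mathbb E}\,q_{e^s}(\omega^\uparrow,F)\lesssim ws/\ell\quad(s=1,\dots,\ell).$$
2. *For every extension $\tilde h$ of $h$ and every $t$, $|\langle H_t,\rho_t^{\tilde h}-\rho_{t-1}^{\tilde h}\rangle|\le1/n$.*

*Proof.* We make $K$ passes. Pass $k$ starts from an input $F$ with $\bar{\mathbb E}\|F\|_*^2\le w_k:=4^{k-1}w$. The first input is $\Pi E$.

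While some $s\in\{1,\dots,\ell\}$ has $\bar{\mathbb E}\,q_{e^s}(\omega^\uparrow,F)>7w_ks/\ell$, apply Lemma 4.2 with $c=e^s$ and replace $F$ by $F-\Gamma F$. Since $1/N\le w_k/\ell$, part (c) shows that $\bar{\mathbb E}\|F\|_*^2$ falls by at least $w_ks/\ell$. So the values of $s$ used in one pass sum to at most $\ell$. Each step multiplies the operator norm by at most $1+e^{s/2}\le e^s$.

Let $F^{(k)}$ be the result of the pass. The next input is the current input minus $F^{(k)}$, and its mean squared norm is at most $4w_k$. All operator norms stay below $(2e^\ell)^K\le N$. The at most $K\ell\le\ln n$ steps add at most $4rN^{42}\ln n$ to the hint. So Lemma 4.2 applies throughout, and part 1 follows.

Pass $k$ sends its input to the next input by a map
$$\Psi_k=\mathrm{id}-\prod_i(\mathrm{id}-\Gamma_i),$$
with at most $\ell$ factors. By (b), $\Psi_k$ is a map of rank at most $\ell rN^3$ plus a map of norm at most $(1+1/N)^\ell-1\le N^{-1/2}$. Therefore $\Psi_K\cdots\Psi_1$ is a map of rank at most $K\ell rN^3$ plus a map of norm at most $N^{-K/2}\le n^{-3}$.

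Write $H_t=\Psi_K\cdots\Psi_1\Pi E_t=H_t'+H_t''$ accordingly. Then $\|H_t''\|_F\le n^{-2}$ and $\|H'_t\|_F\le N\sqrt d+1\le n^2$. The matrix $H_t'$ lies in a subspace of dimension at most $K\ell rN^3$, determined by the hint and the window.

For each window, append to the hint the projection of $\rho^*$ onto this subspace, rounded to an $n^{-4}$-net. This adds length at most $rN^{37}$. By convexity, the projection of every $\rho_t^{\tilde h}$ is within $n^{-4}$ of the recorded point. The inner product in part 2 is therefore at most $4n^{-2}$. ∎

#### Step 4: Summing the increments

*Proof of Proposition 4.1.* Apply Lemma 4.3 in turn to every piece and both sequences. The extensions have total length $O(rN^{42}\ln^2n)\le\beta/4$. The final hint $h$ has length at most $2rN^{76}\le\sqrt n$. The terms $H_t$ contribute $O(\ln n)$ in total.

Fix a piece and one $F=F^{(k)}$. Use the notation of Lemma 3.2 for the martingale $X_t=Q\rho_t^hQ$, which has $\mathbb E\operatorname{tr}X_0=\mu$. Then $\langle F_t,\rho_t^h-\rho_{t-1}^h\rangle=\langle F_t,Y_t\rangle$. With sums over ordered pairs of eigenvectors of $\pi_t$, we claim that
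$$
\bar{\mathbb E}\sum x|F_{ik}|^2\lesssim w,\qquad
\bar{\mathbb E}\sum y|F_{ik}|^2\lesssim e^{-p}w+\frac1N,\qquad
\bar{\mathbb E}\sum_{\substack{y>2\ell\lambda\\x\le e^sy}}x|F_{ik}|^2\lesssim\frac{ws}\ell,\tag{9}
$$
where the last estimate holds for $s=1,\dots,\ell$.

Let $Z=QZQ$ be determined by $(t,h,E_t)$, with $\|Z\|\le N^2$. Since $E_t$ is $\mathcal F_{t-1}$-measurable, (4) for the hint $(h,E_t)$ gives
$$
\mathbb E\operatorname{tr}\pi_tZ=\mathbb E\operatorname{tr}\rho^*Z\le\mathbb E\operatorname{tr}\sigma Z+2N^2\xi .
$$
Taking $Z=F_t^2$ proves the first estimate. It also proves the second when $p=1$.

If $p>1$, write $F=W+W^\dagger$ with $W=Q_{I'}FQ_I$, where $I'$ holds the smaller eigenvalues of $\sigma$. Then $\sum y|F_{ik}|^2\le4\operatorname{tr}\pi_tWW^\dagger$. The gap between $I$ and $I'$ gives $\operatorname{tr}\sigma WW^\dagger\le e^{-p}\operatorname{tr}\sigma F^2$. Taking $Z=WW^\dagger$ proves the second estimate.

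The third sum is at most $4q_{e^s}(\pi_t^\uparrow,F)$. The expected entropy of $\rho_t^h$ falls by at most $\ln d$ over all windows together. So (2) and (4) give
$$\bar{\mathbb E}\|\pi_t-\omega_t\|_1\le2\sqrt{(\ln d)/L}+\sqrt2\,\xi\le2\xi .$$
By Lemma 3.1, replacing $\pi_t$ by $\omega_t$ changes $\bar{\mathbb E}\,q_{e^s}$ by at most $3N^{5/2}(2\xi)^{1/4}\le1/N$. Lemma 4.3 now completes the proof of (9).

Split $\langle F_t,Y_t\rangle$ according to whether $y>2\ell\lambda$.

*Pairs with $y>2\ell\lambda$.* Take $\theta=1$ and $M=2d$ in Lemma 3.2, whose right side is then $\lesssim\mu\ln n$. For $x\ge y$,
$$
\frac1{\ln(1+x/y)}\le\frac2\ell+\sum_{s=1}^{\ell}\frac{2\cdot\mathbf 1[x\le e^sy]}{s(s+1)} .
$$
By (9), over these pairs,
$$\bar{\mathbb E}\sum\frac{x|F_{ik}|^2}{\ln(1+x/y)}\lesssim\frac{w\ln\ell}{\ell}.$$
By Cauchy–Schwarz, their contribution to $\sum_t\mathbb E|\langle F_t,Y_t\rangle|$ is $\lesssim\sqrt{nw\mu\ln\ell}$.

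*Pairs with $y\le2\ell\lambda$.* Take $\theta=2\ell\lambda e^p$ and $M=2\ell e^{5p}$ in Lemma 3.2, whose right side is then $\lesssim\mu(p+\ln\ell)$. For these pairs, $\min\{x,\theta\}/y\ge\min\{x/y,e^p\}$. Put $p'=\min\{p,\ell\}/2$, so that $p\lesssim p'$. Considering $x/y\ge e^{p'}$ and $x/y<e^{p'}$ separately gives
$$
\frac{x}{\ln(1+\min\{x,\theta\}/y)}\le\frac x{p'}+2e^{p'}y .
$$
By (9), the mean of the sum of $|F_{ik}|^2$ with these weights is
$$\lesssim w/p+e^{-p/2}w+e^{\ell/2}/N\lesssim w/p .$$
Cauchy–Schwarz again bounds the contribution by $\lesssim\sqrt{nw\mu\ln\ell}$.

Finally, sum over $k\le K$, over the pieces and over both sequences. By (5), the total is
$$
\lesssim\sqrt{n\ln\ell}\,\sqrt{\textstyle\sum w\,\sum\mu}\lesssim\sqrt n\,\ln\ln n .\qquad∎
$$

### 4.2 Lower bounds

As in [BL26], the adversary repeats each effect for a block of rounds, and the comparator encodes the majority of the noise in each block. Under the squared loss, the comparator must shift each acceptance probability only slightly.

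Given $1\le m\le T$, let $b$ be the largest odd integer with $b\le T/m$, and put $\varepsilon=1/(48\sqrt b)$. Since $b\ge T/(3m)$,
$$
m\varepsilon^2\le\frac{m^2}{768\,T}.\tag{10}
$$

**Lemma 4.4 (From encodings to regret).** *Let $s_1,\dots,s_m$ be independent fair signs. Let $E_j\in\mathcal E$ and $\mu_j\in[1/4,3/4]$ depend on $s_{<j}$ and on an independent random seed. Let $\rho$ be a state depending on all the signs and the seed. Put $u_j=\operatorname{tr}E_j\rho-\mu_j$. Suppose that $0\in\mathcal E$ and that, for all $j$,*
$$\mathbb E\,s_ju_j\ge\varepsilon/8,\qquad\mathbb E\,u_j^2\le\varepsilon^2 .$$
*Then $R_T(\mathcal E)\ge m/2304$.*

*Proof.* In block $j$, present $E_j$ for $b$ rounds with labels $\mu_j+\zeta_t/4$, where the $\zeta_t$ are independent fair signs. Let $S_j$ be their sum over the block, and let $s_j$ be the sign of $S_j$. Fill any remaining rounds with $E=0$ and $y=0$.

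The learner's expected loss in each round of a block is at least $1/16$. The loss of $\rho$ on block $j$ is $b/16-S_ju_j/2+bu_j^2$. The magnitude $|S_j|$ is independent of $(s_1,\dots,s_m)$ and the seed, and $\mathbb E|S_j|\ge\sqrt{b/2}$ by Khintchine's inequality. Each block therefore adds at least $\varepsilon\sqrt b/24-b\varepsilon^2=1/2304$ to the expected regret. ∎

*Proof of Theorem 2.2, part 1.* Put $\Lambda=\ln(D^4/T)\ge24$ and $m=\min\{T,\lfloor\sqrt{T\Lambda}\rfloor\}$. Let $k$ be the least power of two greater than $\sqrt m$. Then $k\le2D\Lambda^{1/4}e^{-\Lambda/4}$, and (10) gives $m\varepsilon^2\le\Lambda/8$. Hence
$$
4ke^{m\varepsilon^2}\le8D\Lambda^{1/4}e^{-\Lambda/8}\le D.\tag{11}
$$
In particular, $k$ divides $D$.

We build a martingale of states on the first $D$ coordinates, starting from $\rho_0=\mathbb 1_D/D$. Given $\rho_{j-1}$, order its eigenvectors by decreasing eigenvalue and split them into consecutive groups of size $k$. Let $\theta_i$ be the smallest eigenvalue in group $i$. On each group, independently draw a uniform non-identity Pauli matrix with a uniform sign, and call it $P_i$. Set
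$$
A_j=\bigoplus_iP_i,\qquad B_j=\bigoplus_i\theta_iP_i,\qquad\rho_j=\rho_{j-1}+\varepsilon s_jB_j .
$$
Since $\operatorname{tr}B_j=0$ and $\pm B_j\preceq\rho_{j-1}$, each $\rho_j$ is a state.

Take $E_j=(2\mathbb 1_D+A_j)/4$, padded with zeros. It has rank $D$ and at most $D^2$ nonzero entries. Take $\mu_j=\operatorname{tr}E_j\rho_{j-1}\in[1/4,3/4]$ and $\rho=\rho_m$. Then
$$
u_j=\frac\varepsilon4\sum_{l\ge j}s_l\operatorname{tr}A_jB_l .
$$

*The first moment.* We have $\operatorname{tr}A_jB_j=k\sum_i\theta_i\le1$. The number $k\theta_i$ is at least the total mass of group $i+1$, and the first group has mass at most $(k\operatorname{tr}\rho_{j-1}^2)^{1/2}$. So
$$\operatorname{tr}A_jB_j\ge1-(k\operatorname{tr}\rho_{j-1}^2)^{1/2}.$$
Since $\operatorname{tr}B_j^2\le\operatorname{tr}\rho_{j-1}^2$, induction gives $\mathbb E\operatorname{tr}\rho_j^2\le(1+\varepsilon^2)^j/D$. By (11), $\mathbb E\operatorname{tr}A_jB_j\ge1/2$. Thus $\mathbb E\,s_ju_j\ge\varepsilon/8$.

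*The second moment.* For a Hermitian $k\times k$ contraction $A$, the sum of $(\operatorname{tr}AP)^2$ over all Pauli matrices is $k\|A\|_F^2\le k^2$. For $l>j$, apply this to the compressions of $A_j$ onto the groups of step $l$. The Pauli matrices of that step are independent and centered, so
$$
\mathbb E(\operatorname{tr}A_jB_l)^2\le\frac{k^2}{k^2-1}\,\mathbb E\sum_i\theta_i^2\le\frac1{k^2-1}\le\frac1m .
$$
The terms of $u_j$ are martingale differences, so $\mathbb Eu_j^2\le\varepsilon^2/8$. Lemma 4.4 finishes the proof. ∎

*Proof of Theorem 2.2, part 2.* We store the signs in the first row of the density matrix, as in [MAGR25]. Let $m=\lfloor\sqrt T\rfloor$ and $\alpha=\sqrt{1-m\varepsilon^2}$. By (10), $\alpha^2\ge767/768$.

Let $\rho$ be the pure state $\alpha|0\rangle+\varepsilon\sum_js_j|j\rangle$. Let $E_j$ project onto $(|0\rangle+|j\rangle)/\sqrt2$, so that it has four nonzero entries. With $\mu_j=(\alpha^2+\varepsilon^2)/2$ we get $u_j=\alpha\varepsilon s_j$, and Lemma 4.4 applies. ∎

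**Scope of the bounds.** Sparsity here counts all nonzero entries of the effect, not the entries per row. The lower bounds also hold in expectation for randomized learners that see $E_t$ first and may predict any real number. The upper bound holds for a deterministic learner that knows $T$ and $\kappa$ and announces a state before seeing $E_t$.
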